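# Maximum Likelihood versus Polynomial-Time Species Tree Estimation: A Gap for Rapid Radiations under the Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract–** Site pattern methods such as SVDQuartets are fast and likelihood methods are slow. Whether the speed must be paid for with data has been disputed, and we study this question for a rapid radiation. The model is the multispecies coalescent with JC69 substitution, a strict clock, one population size, and loci of any fixed length. The species tree on $n$ taxa is a star except for one branch of length $f=n^{-\alpha}$ leading to an unknown clade of $j=\lceil n^\beta\rceil$ taxa, where $0<\beta<\alpha$ and $\alpha+\beta\le1$. All numerical parameters are known. We show that maximum likelihood over these trees finds the clade from $O(\log n/(jf^2))$ loci, which is the optimal order. A thresholded form of SVDQuartets finds it from $O(\log n/f^2)$ loci. Our main result is that, if the planted clique conjecture holds, no polynomial-time method can find the clade, or even distinguish the tree from a star, with $f^{-2+\epsilon}$ loci for any fixed $\epsilon>0$. Under that conjecture, every fast method therefore needs about $j$ times as many loci as maximum likelihood on these trees, and thresholded SVDQuartets has the best exponent available to a fast method. We also prove an unconditional lower bound of order $f^{-2}$ for methods that use polynomially many site pattern averages, in the statistical query model.

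---

Under the multispecies coalescent (MSC), a species tree can be estimated from the likelihood of the sequence data or from much cheaper summaries, such as the quartet site pattern frequencies used by SVDQuartets (Chifman and Kubatko, 2014). Shi and Yang (2018) suggested that site pattern methods are statistically less efficient than likelihood methods. Wascher and Kubatko (2018) compared SVDQuartets with maximum likelihood (ML) on four taxa, and argued that the loss is a modest constant that is offset by the saving in computation. On four taxa, however, every tree can be examined. Computation becomes an obstacle when there are many taxa, and the question is then whether *any* fast method can keep pace with ML.

Existing bounds show no conflict between speed and efficiency. For loci of fixed length, resolving a branch of length $f$ among three taxa takes order $f^{-2}$ loci (Mossel and Roch, 2017; see also Zhu and Yang, 2021). A polynomial-time distance method recovers an $n$-taxon tree of bounded depth and shortest branch $f$ from $O(f^{-2}\log n)$ loci (Dasarathy et al., 2015). Finding an ML gene tree is NP-hard (Chor and Tuller, 2006; Roch, 2006), but that result concerns worst-case alignments and does not address recovery of the true tree from data generated by the model.

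Here we show that a conflict arises when a short branch leads to a large clade inside a radiation. The table summarizes the results for the trees and parameter range defined below.

| Method | Number of loci | Further assumption |
|---|---|---|
| ML over the candidate trees | order $\log n/(jf^2)$, which is optimal | none |
| Thresholded SVDQuartets | $O(\log n/f^2)$ suffice | none |
| Any polynomial-time method | $f^{-2+\epsilon}$ do not suffice | planted clique conjecture |
| Polynomially many statistical queries | $o(f^{-2})$ do not suffice | none |

For example, with $f=n^{-1/2}$ and $j\approx n^{0.49}$, ML needs about $n^{0.51}$ loci, while under the conjecture a polynomial-time method needs about $n$. The last two rows apply also to testing for a hard polytomy, a problem studied by Sayyari and Mirarab (2018). We know of no earlier separation of this kind for data generated by the MSC.

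The closest earlier results concern sparse principal component analysis, whose hardness was derived from the planted clique conjecture by Berthet and Rigollet (2013), Gao et al. (2017), and Brennan and Bresler (2019). We pass from a graph to a Gaussian matrix using the rejection sampling and random rotation techniques of Ma and Wu (2015), Brennan et al. (2018), and Brennan and Bresler (2019). The resemblance between genetic drift and a spiked covariance matrix is also known (Patterson et al., 2006). A reduction needs more than this resemblance, because an algorithm may exploit any feature of the coalescent. Our main technical step turns Gaussian data into alignments whose entire joint distribution is asymptotically that of the MSC, without knowledge of the clade.

We now define the model. One sequence is sampled from each of $n$ species at each of $N$ independent loci. A locus has $k$ sites, which share a gene tree; the case $k=1$ gives *coalescent independent sites* (CIS). Time is in coalescent units, so two lineages in one population coalesce at rate 1. Sites evolve independently along the gene tree under JC69 at rate $\theta/2$. The constants $k$, $\theta>0$ and $\tau>0$ are fixed, and

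$$f=n^{-\alpha},\qquad j=\lceil n^\beta\rceil,\qquad 0<\beta<\alpha,\qquad \alpha+\beta\le 1. \tag{1}$$

In particular $jf\to0$, $\beta<1/2$ and $\alpha<1$.

Let $\mathcal S$ be the collection of sets of $j$ taxa. Let $T_\emptyset$ be the star tree with root at height $\tau$. For $S\in\mathcal S$, let $T_S$ be the tree in which the taxa of $S$ are the children of a node at height $\tau-f$, while this node and all other taxa are children of the root at height $\tau$. Write $P_\emptyset$ and $P_S$ for the corresponding distributions of one locus. Every method is allowed to know $j,f,\theta$ and $\tau$.

Throughout, $n$ is sufficiently large. The positive constants $c$ and $C$ depend only on $k,\theta,\tau,\alpha,\beta$ and may change from line to line. A quantity is *negligible* if it is $O(n^{-K})$ for every fixed $K$.

## Coalescent Independent Sites

In this section $k=1$. To ease the later passage to multilocus data, we write $\mathcal A$ for the set of states, $\kappa=|\mathcal A|$, $Q$ for the rate matrix, and $M(t)=e^{tQ}$. Distributions on $\mathcal A$ are row vectors and functions on $\mathcal A$ are column vectors. Variance and covariance under a distribution $y$ are written $\mathrm{Var}_y$ and $\mathrm{Cov}_y$.

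### Site Pattern Probabilities as Moments of a Diffusion

Let $Y_t$ be the Wright–Fisher diffusion of allele frequencies, with generator

$$\tfrac12\sum_{x,x'}y_x(\mathbf 1_{x=x'}-y_{x'})\,\partial_x\partial_{x'}+\sum_x(yQ)_x\,\partial_x .$$

We use three standard facts (Ethier and Kurtz, 1993; Donnelly and Kurtz, 1996). Stoltz et al. (2021) use the same duality to compute species tree likelihoods.

1. For each function $u$, the process $Y_tu-\int_0^tY_sQu\,ds$ is a continuous martingale. The martingales for $u$ and $u'$ have covariation $\int_0^t\mathrm{Cov}_{Y_s}(u,u')\,ds$.
2. Trace $\ell$ lineages back through one population for time $t$, give their ancestors independent states with distribution $y$, and run mutation down the genealogy. The $\ell$ resulting states have distribution $E[Y_t^{\otimes\ell}\mid Y_0=y]$.
3. The states of $\ell$ lineages sampled from a population of infinite duration have distribution $E[X^{\otimes \ell}]$, where $X$ has the stationary distribution of the diffusion.

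For JC69, $X$ is Dirichlet with all four parameters equal to $\theta/3$. Start the diffusion at $Y_0=X$ and set

$$p=XM(\tau),\qquad Z_t=Y_tM(\tau-t)-p\quad(0\le t\le f),\qquad \Delta=Z_f .$$

Let $\phi$ be the indicator of the nucleotide $A$.

**Lemma 0.1.** *For $S\in\mathcal S\cup\{\emptyset\}$, a draw from $P_S$ is obtained by drawing $(X,\Delta)$ and then giving the taxa independent states, with distribution $p+\Delta$ in $S$ and $p$ outside $S$. All entries of $p$ and $p+\Delta$ are at least $c$. Uniformly in $X$ and $r\ge1$,*

$$E[\Delta\mid X]=0,\qquad E\big[|Z_t|^r\mid X\big]\le (Crt)^{r/2}. \tag{2}$$

*Moreover, $E(\Delta\phi)^2\ge cf$.*

*Proof.* By Fact 3, the lineages that reach the root have independent states with distribution $X$, given $X$. Apply Fact 2 to the internal branch, and then apply the transition matrices of the pendant branches. This gives the first claim. Both $p$ and $p+\Delta$ are convex combinations of the rows of the positive matrix $M(\tau/2)$, which gives the second.

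Put $u_t=M(\tau-t)u$. By Fact 1, $Z_tu$ is a continuous martingale started at zero, and

$$d\langle Zu,Zu'\rangle_t=\mathrm{Cov}_{Y_t}(u_t,u'_t)\,dt. \tag{3}$$

If $\|u\|_\infty\le1$, its quadratic variation is at most $t$, so $Z_tu$ is sub-Gaussian with variance parameter $t$. This proves (2). Finally, stationarity gives $E(\Delta\phi)^2=\int_0^fE\,\mathrm{Var}_X(M(\tau-t)\phi)\,dt$. The integrand is continuous and positive on $[0,\tau/2]$. □

We write $P_S(\cdot\mid X)$ for the distribution in Lemma 0.1 at a fixed $X$, which may be any point of the simplex. For fixed $X$, let $E_0$ denote expectation over a site pattern $(x_1,\dots,x_n)$ drawn from $p^{\otimes n}$. For a bounded random vector $U\in\mathbb R^{\mathcal A}$ whose entries sum to zero, define

$$L^U_S=E_U\prod_{a\in S}\Big(1+\frac{U(x_a)}{p(x_a)}\Big).$$

Then $L_S:=L_S^\Delta$ is the density of $P_S(\cdot\mid X)$ with respect to $p^{\otimes n}$. Give $\mathbb R^{\mathcal A}$ the inner product $\langle U,U'\rangle_p=\sum_xU(x)U'(x)/p(x)$, and extend it to tensors. For independent $U,U'$ and $i=|S\cap S'|$, integration over one taxon at a time gives

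$$E_0\big[L_S^UL_{S'}^{U'}\big]=E\big(1+\langle U,U'\rangle_p\big)^i=\sum_{r=0}^i\binom ir\big\langle EU^{\otimes r},EU'^{\otimes r}\big\rangle_p. \tag{4}$$

**Lemma 0.2.** *Uniformly in $X$ and in $S,S'\in\mathcal S$, we have $L_S\ge1/2$ and*

$$0\le E_0\big[(L_S-1)(L_{S'}-1)\big]\le Cf^2|S\cap S'|^2 .$$

*Proof.* Each factor $1+\Delta(x_a)/p(x_a)$ is at least $c$, and $\log(1+y)\ge y-Cy^2$ when $1+y\ge c$. Jensen's inequality and (2) give $\log L_S\ge-Cjf$, which tends to zero.

In (4), the term $r=0$ equals 1 and the term $r=1$ vanishes. By (2), each later term lies between 0 and $(ei/r)^r(Crf)^r\le(Cif)^r$. Since $if\le jf\to0$, these terms sum to at most $Ci^2f^2$. □

### Order of Convergence for Maximum Likelihood

The ML estimator considered here maximizes the likelihood over the trees $T_S$ with $S\in\mathcal S\cup\{\emptyset\}$.

**Theorem 0.3** (Data requirement of ML)**.** *Assume (1). If $N\ge C\log n/(jf^2)$, then for every $S\in\mathcal S\cup\{\emptyset\}$ the ML estimator equals the true tree $T_S$ with probability at least $1-1/n$. If $N\le c\log n/(jf^2)$, then every estimator equals the true tree with probability at most $1/3$ for some $S\in\mathcal S$.*

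*Proof.* Let $A_1,A_1',A_2,A_2'$ be disjoint sets of taxa with $|A_i|=|A_i'|\le j$, and set

$$W=\prod_{i=1}^2\Big(\sum_{a\in A_i}\phi(x_a)-\sum_{a\in A_i'}\phi(x_a)\Big). \tag{5}$$

Under any of our trees, the two factors are independent given $(X,\Delta)$. The $i$th has conditional variance at most $|A_i|$ and conditional mean at most $|A_i|\,|\Delta\phi|$ in absolute value. Thus (2) and $jf\le1$ give

$$EW^2\le C|A_1||A_2|. \tag{6}$$

Let $S\in\mathcal S$, let $S'\in\mathcal S\cup\{\emptyset\}$ differ from $S$, and put $d=|S\setminus S'|\ge1$. Choose $A_1\subseteq S\setminus S'$ of size $\lceil d/2\rceil$, let $A_2=S\setminus A_1$, and choose $A_1',A_2'$ outside $S\cup S'$. Under $P_{S'}$ the first factor of $W$ has conditional mean zero, so $E_{S'}W=0$. Under $P_S$,

$$E_SW=|A_1||A_2|\,E(\Delta\phi)^2\ge c|A_1||A_2|f. \tag{7}$$

Let $h^2=\sum(\sqrt{P_S}-\sqrt{P_{S'}})^2$, where the sum is over site patterns. The Cauchy–Schwarz inequality gives

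$$(E_SW-E_{S'}W)^2\le2h^2\,(E_SW^2+E_{S'}W^2).$$

As $|A_2|\ge j/3$, it follows that $h^2\ge cdjf^2$. Whichever of the two trees is true, Markov's inequality for the square root of the likelihood ratio shows that the other has at least as large a likelihood with probability at most

$$(1-h^2/2)^N\le e^{-cNdjf^2}.$$

If the truth is $S\in\mathcal S$, there are at most $2n^{2d}$ competitors for each $d$. If the truth is the star, there are at most $n^j$ competitors, each with $d=j$. A union bound proves the first claim.

For the second claim, Lemma 0.2 bounds the Kullback–Leibler divergence of $P_S$ from $P_\emptyset$ by $Cf^2j^2$. Also $\log|\mathcal S|\ge j\log(n/j)\ge\frac j2\log n$. By Fano's inequality, the success probability averaged over $\mathcal S$ is at most

$$\frac{CNf^2j^2+\log2}{\frac j2\log n},$$

which is below $1/3$ when $c$ is small. □

### Order of Convergence for SVDQuartets

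For a split of four taxa into two pairs, the *flattening* is the $16\times16$ matrix of site pattern frequencies whose rows and columns are indexed by the states of the two pairs. Its *SVD score* is its Frobenius distance from the set of matrices of rank at most 10 (Chifman and Kubatko, 2014).

Our trees have unresolved quartets, so we introduce the threshold $\epsilon_N=32\sqrt{\log n/N}$. *Thresholded SVDQuartets* discards every quartet whose three scores are all at most $\epsilon_N$. For each other quartet, it selects the split $a_1a_2|a_3a_4$ of least score and adds the edges $a_1a_2$ and $a_3a_4$ to a graph on the taxa. If the graph has no edges, it returns the star. Otherwise it returns the tree whose one clade is a smallest connected component. The running time is $O(Nn^4)$.

**Theorem 0.4** (Data requirement of SVDQuartets)**.** *Assume (1). If $N\ge C\log n/f^2$, then for every $S\in\mathcal S\cup\{\emptyset\}$ thresholded SVDQuartets returns the true tree $T_S$ with probability at least $1-1/n$.*

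*Proof.* We first find the scores of the exact flattenings. If one pair of a split lies entirely inside $S$ or entirely outside $S$, its two taxa are exchangeable. The rows (or columns) $xx'$ and $x'x$ then coincide, the rank is at most 10, and the score is zero.

The only splits not covered are the two incorrect splits of a quartet with exactly two taxa in $S$. By Lemma 0.1, up to the order of rows and columns, each has flattening

$$F=E\big[(q\otimes p)^{\mathsf T}(q\otimes p)\big],\qquad q=p+\Delta.$$

Identify a unit vector in $\mathbb R^{16}$ with a $4\times4$ matrix $H$. By (2) and (3), the quadratic form of $F$ at $H$ is

$$E(pHp^{\mathsf T})^2+E(\Delta Hp^{\mathsf T})^2\ \ge\ f\,\Psi(H)-Cf^{3/2},$$

where

$$\Psi(H)=E(pHp^{\mathsf T})^2+E\,\mathrm{Var}_X\big(M(\tau)Hp^{\mathsf T}\big).$$

Suppose that $\Psi(H)=0$. Since $X$ has positive entries and $M(\tau)$ is an invertible stochastic matrix, $Hp^{\mathsf T}$ almost surely has equal entries. Their common value is $pHp^{\mathsf T}=0$. The support of $p$ spans $\mathbb R^4$, so $H=0$, a contradiction. By compactness $\Psi\ge c$. Thus every eigenvalue of $F$, and hence its score, is at least $cf$.

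By Hoeffding's inequality, with probability at least $1-512n^{-4}$, every quartet pattern frequency is within $2\sqrt{\log n/N}$ of its expectation. Every observed score is then within $\epsilon_N$ of its exact value. When $2\epsilon_N<cf$, the retained quartets are exactly those with two taxa in $S$, and each receives its correct split. The graph has no edges if $S=\emptyset$. Otherwise its components are $S$ and the larger complement of $S$. □

### Lower Bound for Polynomial-Time Methods

We use the following standard hardness assumption, which goes back to Jerrum (1992).

**Conjecture 0.5** (Planted clique)**.** *Fix $0<\xi<1/2$. No randomized polynomial-time algorithm distinguishes, with both error probabilities tending to zero, the random graph $G(m,1/2)$ from the same graph with a clique added on $\lceil m^\xi\rceil$ uniformly chosen vertices.*

As is customary for reductions that involve Gaussian variables, we count real arithmetic, elementary functions, and draws from standard univariate distributions as single operations.

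**Theorem 0.6** (Computational lower bound)**.** *Assume (1) and Conjecture 0.5. Fix $\gamma<2\alpha$ and $\epsilon>0$. No randomized polynomial-time algorithm that is given $N\le n^\gamma$ loci can do either of the following for all large $n$.*

*(a) Decide whether the species tree is the star, with error probability at most $1/3$ under $P_\emptyset$ and under every $P_S$ with $S\in\mathcal S$.*

*(b) Return a tree, resolved in any way, that with probability at least $\epsilon$ under every $P_S$ with $S\in\mathcal S$ has an edge separating $S$ from the other taxa.*

The proof rests on two lemmas. The first approximates the drift $\Delta$ by a quadratic polynomial in Gaussian variables. The second imposes this approximate drift on the taxa of $S$ alone, although $S$ is unknown.

Let $e_x$ be the point mass at $x$. For $g=(g_x,g_x')_{x\in\mathcal A}\in\mathbb R^{2\kappa}$ and $\lambda>0$, define

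$$\Gamma_\lambda(g)=\sum_{x\in\mathcal A}\Big(\sqrt{\lambda X_x}\;g_x+\frac\lambda4\big(g_x^2-g_x'^2\big)\Big)(e_x-X)M(\tau). \tag{8}$$

The entries of $\Gamma_\lambda(g)$ sum to zero. The quadratic term corrects the skewness, as in a Cornish–Fisher expansion. We use $g_x^2-g_x'^2$ in place of the usual $g_x^2-1$ so that a taxon that receives no signal receives no drift.

**Lemma 0.7** (Moment matching)**.** *Fix $X$ in the simplex and let $g$ be standard Gaussian. For every fixed $r\ge1$, uniformly in $X$,*

$$\big\|E\Delta^{\otimes r}-E\,\Gamma_f(g)^{\otimes r}\big\|_p=O(f^{r/2+1}).$$

*Proof.* Both tensors are symmetric. By polarization, it suffices to compare $E(\Delta u)^r$ with $E(\Gamma_f(g)u)^r$ uniformly over $\|u\|_\infty\le1$. Put

$$v=M(\tau)u,\qquad \bar v_x=v_x-Xv,\qquad \sigma^2=\sum_xX_x\bar v_x^2,\qquad \rho=\sum_xX_x\bar v_x^3 .$$

Let $G_r(t)$ be the $r$th moment of $N(0,\sigma^2t)$, with $G_r=0$ for $r<0$. Then $G_r'=\binom r2\sigma^2G_{r-2}$. We show that both moments equal

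$$G_r(f)+\tfrac32\tbinom r3\rho f^2G_{r-3}(f)+O(f^{r/2+1}). \tag{9}$$

*The diffusion.* Let $w_x=\bar v_x^2$, and define the martingales $D_t=Z_tu$ and $B_t=Z_tM(\tau)^{-1}w$. We have $u_t=v+O(t)$ and $Y_t-X=Z_tM(\tau)^{-1}+O(t)$. We also have

$$\mathrm{Var}_y(v)=\sigma^2+(y-X)w-\big((y-X)v\big)^2,\qquad \mathrm{Cov}_X(v,w)=\rho .$$

Therefore (3) gives

$$\frac{d\langle D\rangle_t}{dt}=\sigma^2+B_t+O(t+|Z_t|^2),\qquad \frac{d\langle D,B\rangle_t}{dt}=\rho+O(t+|Z_t|).$$

Set $a_r(t)=ED_t^r$ and $b_r(t)=E[D_t^rB_t]$, so that $a_0=1$ and $a_1=b_0=0$. Itô's formula and (2) yield

$$\begin{aligned}
a_r'&=\tbinom r2\big(\sigma^2a_{r-2}+b_{r-2}\big)+O(t^{r/2}) &&(r\ge2),\\
b_r'&=\tbinom r2\sigma^2b_{r-2}+r\rho\,a_{r-1}+O(t^{r/2}) &&(r\ge1),
\end{aligned}$$

with zero initial values and with $b_{-1}=0$. We claim that

$$a_r=G_r+\tfrac32\tbinom r3\rho t^2G_{r-3}+O(t^{r/2+1}),\qquad b_r=r\rho tG_{r-1}+O(t^{r/2+1}).$$

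Assume the claim for smaller indices. In particular, $a_{r-1}=G_{r-1}+O(t^{r/2})$. Substituting in the differential equations and using

$$3\tbinom r3=(r-2)\tbinom r2=r\tbinom{r-1}2,\qquad \tbinom r3\tbinom{r-3}2=\tbinom r2\tbinom{r-2}3,$$

we find that $a_r'$ and $b_r'$ agree with the derivatives of the claimed main terms up to $O(t^{r/2})$. Integration completes the induction. Taking $t=f$ gives (9).

*The polynomial.* We have $\Gamma_f(g)u=\sqrt f\Lambda_1+f\Lambda_2$, where

$$\Lambda_1=\sum_x\sqrt{X_x}\,\bar v_xg_x\sim N(0,\sigma^2),\qquad \Lambda_2=\tfrac14\sum_x\bar v_x(g_x^2-g_x'^2).$$

Its $r$th moment is $G_r(f)+rf^{(r+1)/2}E[\Lambda_1^{r-1}\Lambda_2]+O(f^{r/2+1})$. The middle term vanishes for $r<3$. For $r\ge3$, two Gaussian integrations by parts give

$$E\big[\Lambda_1^{r-1}(g_x^2-g_x'^2)\big]=E\big[\Lambda_1^{r-1}(g_x^2-1)\big]=(r-1)(r-2)X_x\bar v_x^2\,E\Lambda_1^{r-3}.$$

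The middle term is thus $\frac14r(r-1)(r-2)\rho f^2G_{r-3}(f)$, which again gives (9). □

We now define a randomized map $\mathcal K_\lambda$ from vectors $z_1,\dots,z_n\in\mathbb R^{2\kappa}$ to one locus. It draws $X$ from the stationary distribution. It then draws the state of each taxon $a$ independently from

$$p+\Gamma_\lambda(z_a)\,\mathbf 1\{\|z_a\|_\infty\le\log n\}. \tag{10}$$

If $\lambda\le n^{-\eta}$ for a fixed $\eta>0$, the second term tends to zero uniformly, so (10) is a probability vector. The map makes no use of $S$.

**Lemma 0.8** (From Gaussian data to alignments)**.** *Fix $\eta>0$ and $\gamma<2\alpha$. Let $0<\lambda\le n^{-\eta}$ and $S\in\mathcal S\cup\{\emptyset\}$, with $\lambda\ge4f$ if $S\ne\emptyset$. Suppose that*

$$z_a=\sqrt{f/\lambda}\;g\,\mathbf 1_{a\in S}+\zeta_a,$$

*where $g,\zeta_1,\dots,\zeta_n$ are independent standard Gaussian vectors. Apply $\mathcal K_\lambda$ independently to $N\le n^\gamma$ independent such inputs. The output is within $o(1)$ of $P_S^{\otimes N}$ in total variation, uniformly in $S$ and $\lambda$.*

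*Proof.* Consider one locus and fix $X$. All bounds below are uniform in $X$.

The standard Gaussian distribution and the cube in (10) are invariant under a change of sign and under the exchange of primed and unprimed coordinates. Hence the second term of (10) has mean zero for $a\notin S$. Taxa outside $S$ therefore have independent states with distribution exactly $p$, which settles the case $S=\emptyset$.

Given $g$, the taxa in $S$ also have independent states, and (8) gives

$$E\big[\Gamma_\lambda\big(\sqrt{f/\lambda}\,g+\zeta_a\big)\bigm|g\big]=\Gamma_f(g).$$

The event $\|g\|_\infty>\log n$ has negligible probability. Off this event, truncation in (10) requires $\|\zeta_a\|_\infty>\frac12\log n$, so it changes the conditional mean by a negligible amount. Put

$$\tilde\Delta=\Gamma_f(g)\,\mathbf 1\{\|g\|_\infty\le\log n\}.$$

Summing the errors over the $j$ taxa, we see that the output distribution is at negligible total variation distance from $\tilde P=L_S^{\tilde\Delta}\,p^{\otimes n}$.

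We next compare $\tilde P$ with $P_S(\cdot\mid X)$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence. Using $L_S\ge1/2$ and (4), we obtain

$$\mathrm{KL}\big(\tilde P\,\|\,P_S(\cdot\mid X)\big)\le2E_0\big(L_S^{\tilde\Delta}-L_S\big)^2=2\sum_{r=1}^j\binom jr\big\|E\tilde\Delta^{\otimes r}-E\Delta^{\otimes r}\big\|_p^2 . \tag{11}$$

Choose a fixed integer $r_0$ with $r_0(\alpha-\beta)>2\alpha$. For $r<r_0$, truncation changes the moments of $\Gamma_f(g)$ negligibly. By Lemma 0.7, the $r$th term of (11) is then $O(j^rf^{r+2})=O(f^2)$.

For $r\ge r_0$, use (2), the bound $|\tilde\Delta|\le C\sqrt f\log n$, and $\binom jr\le(ej/r)^r$. These show that the $r$th term is at most $(Cjf\log^2n)^r$. By the choice of $r_0$, the sum of these terms is $O(f^2)$.

Thus (11) is $O(f^2)$. Conditional on the $N$ values of $X$, the divergences add, and their sum is $O(Nf^2)=o(1)$. Pinsker's inequality, followed by averaging over the values of $X$, proves the lemma. □

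We can now complete the reduction.

*Proof of Theorem 0.6.* Since an algorithm may ignore loci, we may increase $\gamma$. We therefore assume that

$$\max(\alpha+\beta,\;2\alpha-\beta)<\gamma<2\alpha,\qquad N=\lfloor n^\gamma\rfloor .$$

*Part (a).* Suppose that such a test exists. Choose $\gamma'$ and $\eta>0$ with $\gamma<\gamma'<2\alpha-4\eta$, and put $\xi=(\gamma'-\alpha+2\eta)/\gamma'$. Then $0<\xi<1/2$. Given a graph on $m$ vertices, set

$$K=\lceil m^\xi\rceil,\qquad V=\lfloor m/2\rfloor,\qquad n=\lceil m^{1/\gamma'}\rceil,\qquad R=\lceil\log^2n\rceil .$$

Then $K/m$ has order $fn^{2\eta}$. Moreover $K/j\to\infty$ because $\gamma'>\alpha+\beta$, and $nK/(mj)\to\infty$ because $\alpha+\beta\le1$. We detect a planted clique of size $K$ in four steps.

*Step 1.* Form the $V\times V$ block of the adjacency matrix between the first $V$ vertices and the next $V$. Let $I$ and $J$ be the rows and columns that belong to the clique; both are empty if there is no clique. Given $I$ and $J$, the entries in $I\times J$ equal 1 and the others are independent fair bits.

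If there is a clique, then with probability $1-o(1)$ we have $|I|\ge K/3$, and at least $j$ of the first $\min(n,V)$ columns lie in $J$. This follows from Chebyshev's inequality for the two hypergeometric counts, whose means are $(1+o(1))K/2$ and $K\min(n,V)/m\gg j$. In the planted case, we condition on such $I$ and $J$.

*Step 2.* Let $\mu=1/\log m$, and let $\nu_0$ and $\nu_\mu$ be the densities of $N(0,1)$ and $N(\mu,1)$. Independently replace each 1 by a draw from $\nu_\mu$, and each 0 by a draw from the density proportional to $(2\nu_0-\nu_\mu)_+$. For the latter, propose from $\nu_0$, accept with probability $(1-\nu_\mu/(2\nu_0))_+$, and stop after $\lceil\log^2m\rceil$ proposals. Each proposal is accepted with probability at least $1/2$, so the effect of stopping is negligible.

The function $2\nu_0-\nu_\mu$ is nonnegative on $(-\infty,\,\log2\cdot\log m]$, so its negative part has negligible mass. A fair bit is therefore mapped to $N(0,1)$ up to negligible error. Up to $o(1)$ in total variation, the matrix is now $\mu\mathbf 1_I\mathbf 1_J^{\mathsf T}$ plus standard Gaussian noise.

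*Step 3.* Multiply on the left by a uniformly random orthogonal matrix, and keep the first $2\kappa NR$ rows. The rotated noise is standard Gaussian and independent of the rotation. The vector $\mathbf 1_I$ becomes $\sqrt{|I|/V}$ times a uniform point on the sphere of radius $\sqrt V$.

The first $o(V)$ coordinates of such a point are within $o(1)$ in total variation of independent standard normal variables (Diaconis and Freedman, 1987). Here $2\kappa NR=o(V)$, since $\gamma<\gamma'$. At a total cost of $o(1)$, we may therefore assume that the retained rows are independent, each of the form

$$\sqrt\vartheta\,g\,\mathbf 1_J^{\mathsf T}+\text{standard Gaussian noise},\qquad g\sim N(0,1),\qquad \vartheta=\mu^2|I|/V\le\tfrac14 .$$

*Step 4.* For every pair of integers $(i,\ell)$ with $K/3\le i\le K$ and $1\le\ell\le\min(n,V)$, do the following. Keep the first $\ell$ columns and append $n-\ell$ columns of fresh standard Gaussian noise. Set

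$$\lambda=\frac{fV}{\mu^2i}=O(n^{-2\eta}\log^2n)\le n^{-\eta}.$$

Divide the rows into groups of $2\kappa$, and apply $\mathcal K_\lambda$ to each group, with its columns as $z_1,\dots,z_n$. This produces $R$ independent data sets of $N$ loci. Run the test on each. Report a clique if, for some pair $(i,\ell)$, a majority of the $R$ answers reject the star.

The procedure takes time polynomial in $m$. If there is no clique, Lemma 0.8 shows that each answer rejects the star with probability at most $1/3+o(1)$. By Hoeffding's inequality and a union bound over the pairs, a clique is reported with probability at most $m^2e^{-cR}=o(1)$.

If there is a clique, take $i=|I|$, and take $\ell$ such that exactly $j$ of the first $\ell$ columns lie in $J$. Let $S$ be the set of these $j$ columns. Then $f/\lambda=\vartheta\le1/4$, and Lemma 0.8 applies to $S$. Each answer rejects the star with probability at least $2/3-o(1)$, so the clique is reported with probability $1-o(1)$. This contradicts Conjecture 0.5.

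*Part (b).* We turn such an estimator into a test. Run it on $\lceil2/\epsilon\rceil$ independent data sets, and collect the $O(n)$ sets of size $j$ that are cut off by edges of the returned trees. Under $P_S$, these candidates include $S$ with probability at least $1-e^{-2}$.

Divide each candidate into nearly equal halves $A_1,A_2$, and choose $A_1',A_2'$ outside it. Average the statistic $W$ of (5) over $N$ fresh loci. Its mean is zero under $P_\emptyset$. By the calculation in (7), its mean is at least $c_1j^2f$, for a constant $c_1>0$, when the candidate is the true clade. Reject the star if some average exceeds $c_1j^2f/2$.

We have $|W|\le j^2$, and $EW^2\le Cj^2$ by (6). Bernstein's inequality bounds the probability that an average deviates from its mean by $c_1j^2f/2$ or more by

$$2\exp\big(-cN\min(j^2f^2,\,f)\big).$$

This is negligible, because $\gamma>2\alpha-\beta>\alpha$. The test therefore has both error probabilities below $1/3$. It uses $O(n^\gamma)$ loci, contrary to part (a) with a slightly larger exponent. □

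### Lower Bound for Methods Based on Site Pattern Averages

Many methods use the data only through averages, over loci, of functions of the site pattern. A flattening entry and a pairwise mismatch proportion are such averages. So is the log likelihood per locus of any given species tree.

The statistical query model (Kearns, 1998; Feldman et al., 2017) is an idealization of these methods. In the version used here, a method with sample size $N$ adaptively chooses functions $\psi:\mathcal A^n\to\mathbb R$. For each, it receives a number within one standard error, $\sqrt{\mathrm{Var}(\psi)/N}$, of the true mean. Any such answer is *admissible*, and the method's other computations are unrestricted. The proof below follows the average correlation argument of Feldman et al. (2017).

**Theorem 0.9** (Unconditional lower bound)**.** *Assume (1), and let $N=o(f^{-2})$. Consider a randomized method that makes polynomially many queries, and let $S$ be uniform on $\mathcal S$. There are admissible answers for which, with probability $1-o(1)$, the method gives the same output under $P_S$ as under $P_\emptyset$. If the output is a tree, it has an edge separating $S$ from the other taxa with probability $o(1)$.*

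*Proof.* Answer each query with its mean under $P_\emptyset$ whenever this is admissible, and with its true mean otherwise. Consider a nonconstant query, normalized so that $E_\emptyset\psi=0$ and $E_\emptyset\psi^2=1$. Lemma 0.2 gives $P_S\ge P_\emptyset/2$, so the variance of $\psi$ under $P_S$ is at least $1/2$. The answer 0 is therefore admissible unless $|E_S\psi|>(2N)^{-1/2}$.

Let $\mathcal B=\{S:E_S\psi>(2N)^{-1/2}\}$, and suppose that it forms a fraction $b>0$ of $\mathcal S$. Fix an integer $\ell$. A uniform member of $\mathcal S$ meets a given member in at least $\ell$ taxa with probability at most $(j^2/n)^\ell$. Since $E_S\psi=E_XE_0[(L_S-1)\psi]$, the Cauchy–Schwarz inequality and Lemma 0.2 give

$$\frac1{2N}<\frac1{|\mathcal B|^2}\sum_{S,S'\in\mathcal B}E_XE_0\big[(L_S-1)(L_{S'}-1)\big]\le Cf^2\Big(\ell^2+\frac{j^2(j^2/n)^\ell}{b}\Big).$$

As $Nf^2\to0$, this forces $b\le j^2(j^2/n)^\ell$ for large $n$. Because $\beta<1/2$ and $\ell$ is arbitrary, $b$ is negligible, uniformly in $\psi$. The same holds for $-\psi$.

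Fix the random choices of the method, and consider the queries that it makes under $P_\emptyset$. By a union bound, all of their answers are admissible for all but an $o(1)$ fraction of $\mathcal S$. For these $S$ the output is unchanged. Finally, one tree cuts off at most $n/j$ members of $\mathcal S$, which is an $o(1)$ fraction. □

## Multilocus Data

Linked sites carry information that pooled site pattern frequencies omit, so a fast method might hope to use linkage to close the gap. For loci of fixed length it cannot.

**Theorem 0.10** (Loci of fixed length)**.** *For every fixed $k$, Theorems 0.3, 0.4, 0.6 and 0.9 hold under their stated assumptions. ML uses the full likelihood of each locus, integrated over gene trees. SVDQuartets uses pooled site pattern frequencies, and queries may be functions of an entire locus.*

*Proof.* Take $\mathcal A=\{A,C,G,T\}^k$, and let $Q$ be the rate matrix of $k$ independent JC69 sites. A locus is then a single site with state space $\mathcal A$. The matrix $M(t)$ is invertible and has positive entries for $t>0$, and Facts 1–3 apply. Let $\phi$ indicate that the first site is $A$. The first site follows the CIS model, so $E(\Delta\phi)^2\ge cf$ as before. Lemmas 0.1, 0.2, 0.7 and 0.8 and Theorems 0.3 and 0.9 now hold with the same proofs.

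For Theorem 0.4, the frequency of a quartet pattern within a locus lies in $[0,1]$ and has the same mean as for CIS. These frequencies are independent across loci, so the application of Hoeffding's inequality is unchanged.

For Theorem 0.6, it remains to draw $X$ in polynomial time, since it is no longer Dirichlet. Simulate a coalescent sample of $n^8$ sequences from one population, and let $\hat X$ be their empirical distribution. By Fact 3, there is a coupling with $E\|\hat X-X\|_1\le Cn^{-4}$. Use an independent copy of $\hat X$ in place of $X$ in each application of $\mathcal K_\lambda$.

The bounds in the proof of Lemma 0.8 hold uniformly over the simplex. The output is therefore within $o(1)$ of $N$ independent draws from $E\,P_S(\cdot\mid\hat X)$. By Fact 2, $P_S(\cdot\mid X)$ depends on $X$ only through the independent states of at most $n$ lineages at the root. Hence $E\,P_S(\cdot\mid\hat X)$ is within $nE\|\hat X-X\|_1\le Cn^{-3}$ of $P_S$ in total variation. Since $N\le n^2$, the additional error is $o(1)$, and the reduction goes through. □

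Exact polytomies are not essential. Resolve them in any way by adding nodes within time $n^{-5}$ below the original nodes. The gene trees for the two species trees can be coupled to agree unless a coalescence occurs in one of these two time intervals, which has probability $O(n^{-3})$ per locus. For $N\le n^2$, a range that contains both thresholds, the distribution of the data changes by $o(1)$. The results on finding $S$ in Theorems 0.3, 0.4 and 0.6(b) therefore hold for these binary species trees too, with probabilities changed by $o(1)$.

## Discussion

The results support part of each side of the debate about efficiency. If the planted clique conjecture holds, then on these radiations every polynomial-time site pattern method needs polynomially more loci than ML, in line with the suggestion of Shi and Yang (2018). The constant ratio that Wascher and Kubatko (2018) describe for four taxa does not persist as the number of taxa grows. However, the loss is shared by every polynomial-time procedure applied to the same sequences. This includes summary methods with heuristically estimated gene trees, heuristic likelihood searches, and Markov chain Monte Carlo run for polynomial time. Among all of these, thresholded SVDQuartets attains the best possible exponent.

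The source of the gap can be seen in Lemma 0.2. A quartet carries only $O(f^2)$ information per locus about the short branch, whereas the whole clade carries order $j^2f^2$. To collect the larger amount, a method must know which taxa to combine. ML finds them by exhaustive search, and Theorem 0.6 shows that a polynomial-time substitute for this search would detect planted cliques.

Several restrictions should be kept in mind. Theorem 0.6 is conditional, and Theorem 0.9 allows adversarial errors within one standard error. The ML estimator searches trees with at most one internal branch and known numerical parameters, and we make no claim about ML over all binary trees. The gap concerns one clade in an otherwise unresolved, or nearly unresolved, radiation. For recovering every branch of a binary tree of bounded depth, the worst-case bounds cited in the introduction already agree up to a logarithmic factor. Finally, the results are asymptotic, with constants that depend on $k$, $\theta$ and $\tau$. It remains open whether a gap persists when the locus length grows with $n$, or when the data are exact gene tree topologies.
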